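# Identical Forecasts from Different Random Subspace Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random subspace forecast averages least squares forecasts over random $k$-dimensional combinations of $p$ predictors. We ask whether two different distributions of the subspace can give the same forecast on every data set. They can if and only if $3\le k\le p-3$, and we characterize all such pairs. Random subset regression cannot be reproduced by any other distribution, but random projection regression can. Its subspace has $k(p-k)$ continuous parameters, yet $2p-4$ random numbers and a discrete label of finite entropy give exactly the same forecasts. At least $2\max(k,p-k)$ continuous parameters are necessary, and this bound is attained for infinitely many $p$. The characterization also identifies all sketches whose expected error in randomized low-rank approximation equals the Gaussian error on every input.

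Keywords: forecast combination, random subspace, identification, Grassmann manifold

JEL codes: C38, C53, C55

## 1 Introduction

A forecaster with many predictors can compress them with a random matrix, run a small regression, and average the resulting forecasts. Selecting predictors at random gives the subset regressions of Elliott et al. (2013). Weighting them with normal random variables gives random projection regression, studied by Thanei et al. (2017) and Slawski (2018). Boot and Nibbering (2017) treat both as members of one class, indexed by the distribution of the random matrix, and bound the mean squared forecast error (MSFE) across that class.

Their sharpest bound for random projections rests on replacing one member of the class by another. A normal matrix and its orthonormalized version give the same forecast, because they span the same subspace (their Lemma 2). We ask whether this is the only way two methods can coincide. Does the forecast, as a function of the data, determine the distribution of the subspace?

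It does when the subspace has dimension or codimension at most two, and it does not otherwise. The forecast retains the distribution of two random directions in the subspace, together with finitely many conditional moments given those directions. We show that it retains nothing else.

The two standard methods behave in opposite ways. Random subset regression is reproduced only by itself. Random projection regression is reproduced by distributions concentrated on a set of subspaces that a normal matrix hits with probability zero. Our main result determines how small this set can be. For $3\le k\le p-3$, the minimal number of continuous parameters lies between $2\max(k,p-k)$ and $2p-4$. The bounds differ by less than a factor of two, and their ratio tends to one when $k/p\to0$.

Existing comparisons with Gaussian projections are approximate or concern the worst case. Dereziński et al. (2020) give a common approximation to the expected projection for sub-Gaussian matrices when $k$ is below the stable rank. Epperly and Webber (2026) prove that rotation-invariant matrices are minimax for the randomized singular value decomposition. Closest to our question, Yang (2026) characterizes the distributions whose mean error approaches the Gaussian one for fixed $k$ and growing $p$, on average over uniformly rotated inputs. We characterize exact agreement on every input in every dimension.

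Our tools come from integral geometry. The cosine transform of a random subspace is known not to determine its distribution (Goodey and Howard, 1990). Alesker and Bernstein (2004) describe its range, and Ólafsson and Pasquale (2012) compute the spectra of its generalizations. Part (c) of our Theorem 1 is a result of this kind, and follows from a classical zonal polynomial expansion. To our knowledge, the identification question for forecasts, the exact low-dimensional replacements for Gaussian projections, and the bounds on their dimension are new.

Section 2 defines equivalence of methods and Section 3 states the results. Section 4 gives two explicit examples, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Methods

Consider the predictive regression
$$y_{t+1}=x_t'\beta+\varepsilon_{t+1},$$
with $p$ predictors. The first $T$ observations are stacked in $X$ and $y$, and $X'X$ is positive definite. Predictors that are always included can be partialled out first, so we omit them.

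### 2.1 Random subspace forecasts

Let $R$ be a random $p\times k$ matrix of rank $k$, independent of the data, with $1\le k<p$. The regression of $y$ on $XR$ depends on $R$ only through its column space. We identify this space with the projector $P=R(R'R)^{-1}R'$ and write $\mathcal G$ for the set of such projectors. A *method* is a probability distribution $\mu$ on $\mathcal G$. Its forecast is $x_T'\hat\beta_\mu$, where
$$\hat\beta_\mu=V_\mu(X'X)X'y,\qquad V_\mu(\Sigma)=\mathrm E_\mu\left[R(R'\Sigma R)^{-1}R'\right].\tag{1}$$

Random subset regression is the uniform distribution on the coordinate subspaces. Random projection regression uses independent standard normal entries, and is the rotation-invariant distribution $\gamma$ on $\mathcal G$.

For the MSFE we use the local setting of Boot and Nibbering (2017). Suppose that $\beta=\beta_0/\sqrt T$, $X'X/T\to_p\Sigma\succ0$, and $X'\varepsilon/\sqrt T\to_dN(0,\sigma^2\Sigma)$. Put $M_\mu=\Sigma^{1/2}V_\mu(\Sigma)\Sigma^{1/2}$ and $\theta=\Sigma^{1/2}\beta_0$. Then $\sqrt T\,\Sigma^{1/2}(\hat\beta_\mu-\beta)$ converges to $N((M_\mu-I)\theta,\sigma^2M_\mu^2)$. The asymptotic MSFE is the expected squared length of this limit,
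$$\rho_\mu=\sigma^2\operatorname{tr}(M_\mu^2)+\theta'(I-M_\mu)^2\theta.\tag{2}$$

### 2.2 Equivalent methods

Two methods are *equivalent*, written $\mu\sim\nu$, if their forecasts agree for all $X$, $y$ and $x_T$. By (1), this means that $V_\mu(\Sigma)=V_\nu(\Sigma)$ for all $\Sigma\succ0$.

Equivalence also matters for a finite number $N$ of independent draws. In that case $M_\mu$ in (2) is replaced by an average $\bar M$ of $N$ projectors, and $\mathrm E[\bar M^2]=(1-1/N)M_\mu^2+M_\mu/N$. Equivalent methods therefore have the same expected MSFE for every $N$.

Let $R_\perp$ span the orthogonal complement of $R$. The projectors onto $\Sigma^{1/2}R$ and $\Sigma^{-1/2}R_\perp$ sum to the identity. Hence two methods are equivalent if and only if the distributions of their complements are, and it suffices to study $k\le p/2$.

## 3 Theoretical results

Functions on $\mathcal G$ have an orthogonal expansion similar to a Fourier series. It has one finite-dimensional space of polynomials $H_\kappa$ for each partition $\kappa=(\kappa_1\ge\kappa_2\ge\dots)$ with at most $\min(k,p-k)$ nonzero parts; see Appendix A.1. We call $\kappa$ *visible* if $\kappa_3\le1$.

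Given $P$, let $Q$ be a uniformly distributed orthonormal basis of the subspace, and let $q=(q_1,q_2)$ be its first two columns. We count the constant 1 among the minors of $P$.

### 3.1 Characterization of equivalent methods

**Theorem 1** *Let $k\le p/2$. For two methods $\mu$ and $\nu$, statements (a)–(c) are equivalent. If $k\ge2$, they are also equivalent to (d).*

*(a) $\mu\sim\nu$.*

*(b) $\rho_\mu\le\rho_\nu$ for all $\Sigma\succ0$ and all $\beta_0$.*

*(c) $\mathrm E_\mu f(P)=\mathrm E_\nu f(P)$ for every visible $\kappa$ and every $f\in H_\kappa$.*

*(d) $\mathrm E_\mu[g(q)h(P)]=\mathrm E_\nu[g(q)h(P)]$ for every continuous function $g$ and every minor $h$ of $P$.*

The proof is in Appendix A.2.

Boot and Nibbering (2017, Section 3.1.3) ask whether one of their two bounds can be uniformly below the other. Part (b) answers this for the exact MSFE and for all methods: uniform superiority forces identical forecasts. This part is also an instance of the admissibility of linear shrinkage estimators (Cohen, 1966).

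To see why two directions appear in (d), write
$$Q(Q'\Sigma Q)^{-1}Q'=\frac{\nabla_\Sigma\det(Q'\Sigma Q)}{\det(Q'\Sigma Q)},\qquad \frac1{\det(Q'\Sigma Q)}=\mathrm E\left[\det(q'\Sigma q)^{-k/2}\mid P\right].$$
The numerator is linear in the minors of $P$ by the Cauchy–Binet formula. The second identity is the normalization of the matrix angular Gaussian density (Chikuse, 1990). Each direction in it contributes one factor $\det(Q'\Sigma Q)^{-1/2}$, so two directions suffice whatever the value of $k$.

**Corollary 1** *Distinct equivalent methods exist if and only if $3\le k\le p-3$.*

This and the other corollaries are proved in Appendix A.3.

### 3.2 Methods equivalent to random subset regression

**Corollary 2** *Equivalent methods assign the same probability to each individual subspace. A discrete method is therefore equivalent only to itself. Moreover, random subset regression is the only method whose forecast depends on neither the units nor the order of the predictors.*

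In particular, no shorter list of subspaces reproduces the average over all $\binom pk$ subsets. This remains true when arbitrary linear combinations of predictors are allowed.

### 3.3 Methods equivalent to random projection regression

The analogous symmetry for random projections is invariance under rotations of the predictors. Averaging over rotations shows that a forecast has this invariance if and only if $\mu\sim\gamma$. The next theorem shows that $\mu$ itself can be very far from invariant.

Call a linear space $\mathcal W$ of $(p-k)\times k$ matrices *rich* if its orthogonal complement contains no nonzero matrix of rank at most two.

**Theorem 2** *Let $2\le k\le p/2$. Let $W$ have a smooth, compactly supported density on a rich space $\mathcal W$. There are orthogonal matrices $U_j$, scalars $\epsilon_j\in(0,1]$, and an integer-valued label $J$ of finite entropy, independent of $W$, such that the method*
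$$R=U_J\begin{pmatrix}I_k\\ \epsilon_JW\end{pmatrix}\tag{3}$$
*is equivalent to random projection regression.*

The proof is in Appendix A.4.

None of the ingredients of (3) depends on the data. Since $J$ has finite entropy, it can be generated from a finite expected number of coin flips (Knuth and Yao, 1976).

One rich space consists of the matrices that are affine along each diagonal,
$$W_{ij}=a_{i-j}+j\,b_{i-j}.\tag{4}$$
It has dimension $2p-4$, which is smaller than $k(p-k)$ by $(k-2)(p-k-2)$. Spaces of this form come from work on rank-metric codes and low-rank recovery (Roth, 1991; Cubitt et al., 2008; Forbes and Shpilka, 2012).

To state a converse, say that a method *has $d$ continuous parameters* if $P=\Phi_J(\xi)$. Here $J$ takes countably many values, $\xi$ is a random vector in $\mathbb R^d$, and each $\Phi_j$ is a locally Lipschitz map from an open subset of $\mathbb R^d$ to $\mathcal G$. The joint distribution of $J$ and $\xi$ is unrestricted. Let $d(k,p)$ be the least such $d$ among methods equivalent to $\gamma$.

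**Theorem 3** *If $\min(k,p-k)\le2$, then $d(k,p)=k(p-k)$. Otherwise,*
$$2\max(k,p-k)\le d(k,p)\le2p-4.\tag{5}$$
*The lower bound is attained when $k=3$ and $p=7,11,15,\dots$*

The proof is in Appendix A.5.

The FRED-MD application of Boot and Nibbering (2017) compresses $p=131$ predictors. With $k=30$, a Gaussian subspace has 3,030 continuous parameters, whereas $202\le d(30,131)\le258$.

The lower bound rules out many common substitutes as exact replacements. Random signs, sparse signs and subsampled Hadamard matrices have $d=0$. A Gaussian Toeplitz matrix has $p+k-1$ parameters, which is too few whenever $2\le k\le p/3$. No additional discrete randomization can repair any of these.

### 3.4 Randomized low-rank approximation

For a matrix $A$ with $p$ columns, the randomized singular value decomposition has expected error $e_\mu(A)=\mathrm E_\mu\|A-\Pi_{AR}A\|_F^2$. Here $\Pi_{AR}$ projects onto the column space of $AR$. This scalar carries as much information as the forecast.

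**Corollary 3** *We have $e_\mu(A)=e_\nu(A)$ for all $A$ if and only if $\mu\sim\nu$.*

Theorems 1 and 3 therefore describe all sketches with exactly the Gaussian expected error on every input. In particular, the sketches (3) are minimax in the sense of Epperly and Webber (2026).

## 4 Examples

The proof of Theorem 2 constructs $U_j$ and $J$ recursively. The following two methods can be sampled directly.

### 4.1 Discarding Gaussian draws

Let $3\le k\le p-3$, and let $Z_3=(e_1+\mathrm ie_2,\ e_3+\mathrm ie_4,\ e_5+\mathrm ie_6)$, where the $e_i$ are the coordinate vectors. Draw a Gaussian projection and keep it with probability
$$\tfrac12+\tfrac12\operatorname{Re}\left[\det(Z_3'PZ_3)^2\right].\tag{6}$$
Otherwise draw again. This rule singles out six predictors and rejects half of all draws.

### 4.2 Seven predictors

Let $p=7$ and $k=3$. The cross product on $\mathbb R^7$ is defined by $(u\times v)'w=\varphi(u,v,w)$, where $\varphi=\sum_ie_i\wedge e_{i+1}\wedge e_{i+3}$ with indices modulo 7. Draw independent standard normal vectors $u,v,w$, and let $\tilde w$ be the component of $w$ orthogonal to $u\times v$. Set
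$$R=\begin{cases}(u,\ v,\ u\times v)&\text{with probability }1/5,\\ (u,\ v,\ \tilde w)&\text{with probability }4/5.\end{cases}\tag{7}$$
An orthonormal basis of this subspace has $\varphi^2\in\{0,1\}$. Under $\gamma$, that event has probability zero.

**Proposition 1** *The methods (6) and (7) differ from $\gamma$ and are equivalent to it.*

The proof is in Appendix A.6.

## 5 Conclusion

Averaged least squares forecasts see a random subspace only through two of its directions and the conditional means of its minors. This is enough to identify random subset regression. It does not identify random projection regression, whose forecasts can be generated exactly from a number of continuous parameters that is linear in $p$ for every $k$.

We have not closed the gap in (5) for general $k$, and we do not know whether finitely many labels suffice in (3). The matrices $U_j$ are dense, so Theorem 2 reduces the continuous randomness in a draw but does not give a faster algorithm.

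## A Proofs

We assume $k\le p/2$, as justified in Section 2.2. Functions may be complex valued, and a prime denotes transposition without conjugation. For $U\in O(p)$ we write $U\cdot P=UPU'$ and $(Uf)(P)=f(U'PU)$. The image of a measure $\mu$ under $U$ is $U\mu$.

### A.1 Polynomials on the set of subspaces

We use four classical facts.

**F1** (James and Constantine, 1974). The space $L^2(\gamma)$ is the orthogonal sum of spaces $H_\kappa$, where $\kappa$ has at most $k$ parts. The space $H_\kappa$ is the irreducible $O(p)$-module with Young diagram $2\kappa$, and it is closed under conjugation. The finite sums are the polynomials in $P$, and $H_\emptyset$ consists of the constants.

**F2** (Littlewood's restriction rule; see Howe et al., 2005). Suppose the diagram $\lambda$ has at most $p/2$ rows. The irreducible $GL(p)$-module with diagram $\lambda$, restricted to $O(p)$, contains only modules whose diagrams are contained in $\lambda$.

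**F3** (Pieri's rules). Tensoring a $GL(p)$-module with a symmetric power adds at most one box to each column of its diagram. Tensoring with an exterior power adds at most one box to each row.

**F4** (James, 1964; Faraut and Korányi, 1994, Chapters XI–XII). The polynomials in a symmetric $p\times p$ matrix $S$ form a direct sum of spaces $\mathcal P_\kappa$, homogeneous of degree $|\kappa|=\sum_i\kappa_i$. Under $S\mapsto B'SB$, the space $\mathcal P_\kappa$ is the irreducible $GL(p)$-module with diagram $2\kappa$. It contains
$$\Delta_\kappa(S)=\prod_l\det(S_{[l]})^{\kappa_l-\kappa_{l+1}},$$
where $S_{[l]}$ is the leading $l\times l$ block. There are real bases $\{\phi_{\kappa m}\}_m$ of the $\mathcal P_\kappa$ such that, for symmetric $A$ near zero,
$$\det(I-AS)^{-s}=\sum_\kappa\ \prod_{(i,j)\in\kappa}\Big(s+j-1-\frac{i-1}2\Big)\sum_m\phi_{\kappa m}(A)\phi_{\kappa m}(S).\tag{8}$$

Let $z_a=e_{2a-1}+\mathrm ie_{2a}$ and $Z_l=(z_1,\dots,z_l)$. For $\kappa$ with at most $k$ parts, define
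$$\psi_\kappa(P)=\Delta_\kappa(Z_k'PZ_k).$$
This polynomial belongs to $\mathcal P_\kappa$, since invariance under real invertible $B$ extends to all complex $B$. It equals 1 at the span of $e_1,e_3,\dots,e_{2k-1}$. It is the standard highest weight vector of weight $2\kappa$ for the isotropic flag spanned by the $z_a$ (Strichartz, 1975). Hence $\psi_\kappa\in H_\kappa$, and its rotations span $H_\kappa$.

**Lemma 1** *Let $\mathcal E$ be a finite-dimensional $GL(p)$-module of polynomials in a $p\times k$ matrix. Suppose all its diagrams $\lambda$ satisfy $\lambda_3\le2$. Then for $\phi\in\mathcal E$, the function $\mathrm E[\phi(Q)\mid P]$ lies in a finite sum of visible spaces $H_\kappa$.*

Proof: The polynomials in $k$ columns form a sum of tensor products of $k$ symmetric powers. By F3, each $\lambda$ therefore has at most $k\le p/2$ rows. The map $\phi\mapsto\mathrm E[\phi(Q)\mid P]$ commutes with $O(p)$. By F1 and F2, its image contains $H_\kappa$ only if $2\kappa\subseteq\lambda$ for some such $\lambda$. This forces $\kappa_3\le1$. ∎

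A visible $\kappa$ can be written as $(a+b,b)+(1^l)$, where $l=0$ if $\kappa_3=0$, and $l$ is the number of parts otherwise. Define
$$g_{ab}(q)=(q_1'z_1)^{2a}\det(q'Z_2)^{2b},\qquad h_l(P)=\det(Z_l'PZ_l),\qquad h_0=1.$$
The next identity is the familiar action of a Radon transform on a highest weight vector (Grinberg, 1986).

**Lemma 2** *Let $k\ge2$ and let $\kappa$ be visible. Then $|g_{ab}|\le1$ and*
$$c_{ab}\,\psi_\kappa(P)=\mathrm E[g_{ab}(q)\mid P]\,h_l(P),\tag{9}$$
*where $c_{ab}\ge c(1+a+b)^{-k^2}$ for some $c>0$ depending only on $k$.*

Proof: Both rows of $q'Z_2$ have length at most one, so $|g_{ab}|\le1$ by Hadamard's inequality.

Let $O$ be uniform on $O(k)$ and let $Y$ be a real $k\times2$ matrix. Rotating $Y$ to upper triangular form gives
$$\mathrm E\left[(OY)_{11}^{2a}\det((OY)_{[2]})^{2b}\right]=c_{ab}\,(Y'Y)_{11}^a\det(Y'Y)^b,$$
where $c_{ab}=\mathrm E[O_{11}^{2a}\det(O_{[2]})^{2b}]$. Both sides are polynomials in $Y$, so the identity also holds for complex $Y$. Take $Y=Q'Z_2$ and multiply by $h_l(P)$ to obtain (9).

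The integrand defining $c_{ab}$ is nonnegative. It exceeds $1/2$ on a ball around the identity with radius of order $1/(1+a+b)$. Since $\dim O(k)\le k^2$, the lower bound follows. ∎

### A.2 Proof of Theorem 1

**(a) and (b).** That (a) implies (b) follows from (2). Conversely, letting $\|\theta\|\to\infty$ in (b) gives $(I-M_\mu)^2\preceq(I-M_\nu)^2$. The matrices $I-M_\mu$ and $I-M_\nu$ are positive semidefinite, and the square root is operator monotone. Hence $M_\mu\succeq M_\nu$. Both have trace $k$, so they are equal.

**A moment form of (a).** Define $F_\mu(\Sigma)=\mathrm E_\mu\log\det(Q'\Sigma Q)$. Its gradient is $V_\mu$, and $F_\mu(I)=0$. Thus (a) holds if and only if $F_\mu=F_\nu$.

The difference $F_\mu-F_\nu$ is invariant to scaling of $\Sigma$. It therefore suffices to consider $\Sigma=I-A$ with $\|A\|<1$, for which
$$F_\mu(I-A)=-\sum_{n\ge1}\frac1n\mathrm E_\mu\operatorname{tr}[(AP)^n].$$
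Take the part of (8) that has degree $n$ in $A$ and is linear in $s$. This gives
$$\frac1n\operatorname{tr}[(AP)^n]=\sum_{|\kappa|=n}b_\kappa\sum_m\phi_{\kappa m}(A)\phi_{\kappa m}(P),\qquad b_\kappa=\prod_{(i,j)\in\kappa\setminus\{(1,1)\}}\Big(j-1-\frac{i-1}2\Big).$$
A factor vanishes exactly at the boxes $(2j-1,j)$ with $j\ge2$. So $b_\kappa=0$ if and only if $\kappa$ contains the box $(3,2)$, that is, $\kappa_3\ge2$. Since the $\phi_{\kappa m}$ are linearly independent, (a) is equivalent to
$$\mathrm E_\mu\phi(P)=\mathrm E_\nu\phi(P)\quad\text{for all }\phi\in\mathcal P_\kappa\text{ with }\kappa_3\le1.\tag{10}$$

**(a) and (c).** The rotations of $\psi_\kappa$ lie in $\mathcal P_\kappa$ and span $H_\kappa$, so (10) implies (c). Conversely, the polynomials $\phi(QQ')$ with $\phi\in\mathcal P_\kappa$ form a module that is either zero or has diagram $2\kappa$. By Lemma 1, (c) implies (10).

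**(c) and (d).** By F3, polynomials in $q$ have diagrams with at most two rows. The $l\times l$ minors of $QQ'$ span a quotient of the tensor square of the $l$th exterior power. By F3 again, products $g(q)h(QQ')$ involve only diagrams with $\lambda_3\le2$. Lemma 1 and (c) now give (d) for polynomial $g$. Uniform approximation extends this to continuous $g$.

Conversely, every rotation of $h_l$ is a linear combination of minors of $P$. By (9), statement (d) gives equal expectations for every rotation of every visible $\psi_\kappa$. This is (c). ∎

### A.3 Proofs of the corollaries

**Corollary 1.** If $k\le2$, every partition in F1 is visible. Equivalent methods then agree on all polynomials on the compact set $\mathcal G$, and are equal. If $k\ge3$, the method (6) is equivalent to $\gamma$ and differs from it, by Proposition 1. ∎

**Corollary 2.** For $k=1$, the first claim follows from Corollary 1. Let $k\ge2$ and fix a $k$-dimensional subspace $E$. Given $P$, the event $q_1\in E$ has probability one if $P$ projects onto $E$, and zero otherwise. Hence $\mu(\{E\})=\Pr_\mu(q_1\in E)$. By (d), this probability is the same under equivalent methods.

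Replacing $x_t$ by $B'x_t$ has the same effect on the forecast as replacing $R$ by $BR$. If the forecast does not depend on units, the distribution of $D_sR$ is therefore equivalent to $\mu$, where $D_s=\operatorname{diag}(s,s^2,\dots,s^p)$.

Every subspace has a basis whose vectors have their last nonzero entries in distinct positions. Its image under $D_s$ thus converges to a coordinate subspace as $s\to\infty$. The integrand in (1) is continuous on $\mathcal G$, so the limiting distribution is equivalent to $\mu$. Being discrete, it equals $\mu$.

Invariance to the order of the predictors makes every permutation of $\mu$ equivalent to $\mu$, and hence equal to it. So $\mu$ is uniform on the coordinate subspaces. That distribution clearly has both invariances. ∎

**Corollary 3.** Put $\Sigma=A'A$. The error of one draw is $\min_B\operatorname{tr}[(I-RB)'\Sigma(I-RB)]$. For $\Sigma\succ0$ this gives
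$$e_\mu(A)=\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma^2V_\mu(\Sigma)).$$
For singular $\Sigma$, the error is the decreasing limit of the errors at $\Sigma+\delta I$ as $\delta\downarrow0$. Hence $\mu\sim\nu$ implies $e_\mu=e_\nu$.

For the converse, fix $\Sigma\succ0$ and put $\Sigma_s=(\Sigma^{-1}+sI)^{-1}$. Then
$$\frac{d}{ds}F_\mu(\Sigma_s)=-\operatorname{tr}(\Sigma_s^2V_\mu(\Sigma_s)).$$
If $e_\mu=e_\nu$, the difference $F_\mu-F_\nu$ is constant along this path. It is also scale invariant and vanishes at $I=\lim_{s\to\infty}s\Sigma_s$. Therefore $F_\mu(\Sigma)=F_\nu(\Sigma)$. ∎

### A.4 Proof of Theorem 2

We extend $\sim$ to finite signed measures through statement (c). Equivalent measures have equal total mass, because the constants are visible. Below, $C$ denotes a constant that depends only on $k$, $p$ and the distribution of $W$, and may change between occurrences.

Let $\tau_\epsilon$ be the distribution of the column space of $(I_k,\epsilon W')'$. Although $\tau_\epsilon$ may be singular, its visible part is a smooth function.

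**Lemma 3** *For $0<\epsilon\le1$ there is a real function $t_\epsilon$ on $\mathcal G$ such that $\tau_\epsilon\sim t_\epsilon\gamma$ and $\|t_\epsilon\|_{C^2}\le C\epsilon^{-C}$.*

Proof: *Step 1: the two directions can move freely.* Let $\mathcal S_n$ be the manifold of $n\times2$ matrices with orthonormal columns. Under $\tau_\epsilon$ we can write $q=\Psi(W,B)$, where $B$ is uniform on $\mathcal S_k$ and independent of $W$, and
$$\Psi(W,B)=\begin{pmatrix}Y\\ \epsilon WY\end{pmatrix},\qquad Y=(I+\epsilon^2W'W)^{-1/2}B.$$

For $Y$ of rank two, the map $\dot W\mapsto\dot WY$ from $\mathcal W$ to $\mathbb R^{(p-k)\times2}$ is onto. Indeed, if $\Gamma$ is orthogonal to its image, then $\Gamma Y'$ lies in $\mathcal W^\perp$ and has rank at most two. Richness gives $\Gamma Y'=0$, so $\Gamma=0$.

For the moment let $B$ range over all matrices of rank two. The change of coordinates from $(W,B)$ to $(W,Y)$, and its inverse, have derivatives that are bounded on compact sets uniformly in $\epsilon$. In the new coordinates the derivative of $\Psi$ is
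$$(\dot W,\dot Y)\mapsto(\dot Y,\ \epsilon\dot WY+\epsilon W\dot Y).$$
This map is onto. By compactness it has a right inverse of norm at most $C/\epsilon$, for $W$ in the support and $B\in\mathcal S_k$.

Since $\Psi'\Psi=B'B$, a vector is tangent to $\mathcal W\times\mathcal S_k$ exactly when its image is tangent to $\mathcal S_p$. The derivative $D\Psi$ of the restricted map $\mathcal W\times\mathcal S_k\to\mathcal S_p$ therefore also has a right inverse of norm at most $C/\epsilon$.

*Step 2: integration by parts.* Fix a visible $\kappa$ and $U\in O(p)$. By (9),
$$\mathrm E_{\tau_\epsilon}[U\psi_\kappa]=c_{ab}^{-1}\int g_{ab}(U'\Psi(W,B))\,\alpha(W)\,dW\,dB.\tag{11}$$
Here $\alpha$ is the density of $W$ multiplied by $h_l(U'PU)$. It is compactly supported, and each of its derivatives is bounded uniformly in $U$, $l$ and $\epsilon$.

Let $\mathcal X$ be the vector field on $\mathcal S_p$ that generates rotations in the plane of $Ue_1$ and $Ue_2$. Such a rotation multiplies $Uz_1$ by a phase and fixes $Uz_2$. With a suitable orientation,
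$$\mathcal X\,g_{ab}(U'q)=2\mathrm i(a+b)\,g_{ab}(U'q).$$
Lift $\mathcal X$ to the field $D\Psi^*(D\Psi\,D\Psi^*)^{-1}\mathcal X$ on $\mathcal W\times\mathcal S_k$. The first factor in the integrand of (11) is an eigenfunction of the lifted field, with the same eigenvalue. By Step 1, derivatives of any fixed order of the lifted field are bounded on the support by a constant times a power of $1/\epsilon$, uniformly in $U$.

If $a+b>0$, each integration by parts in (11) gains a factor $1/(a+b)$. We also have $|g_{ab}|\le1$, the polynomial lower bound on $c_{ab}$, and $|\kappa|\le2(a+b)+k$. Hence for every $r$ there is a constant $C_r$ such that
$$\sup_U\left|\mathrm E_{\tau_\epsilon}[U\psi_\kappa]\right|\le C_r\,\epsilon^{-C_r}(1+|\kappa|)^{-r}.\tag{12}$$
For the finitely many $\kappa$ with $a+b=0$, this bound is immediate.

*Step 3: summation.* Let $t_\kappa\in H_\kappa$ be the real function with $\int f\,d\tau_\epsilon=\int ft_\kappa\,d\gamma$ for all $f\in H_\kappa$. Put $n_\kappa=\dim H_\kappa$. Schur orthogonality gives
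$$\int_{O(p)}\left|\mathrm E_{\tau_\epsilon}[U\psi_\kappa]\right|^2dU=\frac{\|\psi_\kappa\|_2^2\,\|t_\kappa\|_2^2}{n_\kappa}.$$
The reproducing kernel of $H_\kappa$ equals $n_\kappa$ on the diagonal, so $\|f\|_\infty\le n_\kappa^{1/2}\|f\|_2$ on $H_\kappa$. Apply this to $t_\kappa$ and to $\psi_\kappa$, and use $\|\psi_\kappa\|_\infty\ge1$. The result is
$$\|t_\kappa\|_\infty\le n_\kappa^{3/2}\sup_U\left|\mathrm E_{\tau_\epsilon}[U\psi_\kappa]\right|.$$

Elements of $H_\kappa$ are polynomials of degree at most $|\kappa|$. Hence $n_\kappa$ grows polynomially in $|\kappa|$, and Bernstein's inequality along rotations gives $\|t_\kappa\|_{C^2}\le C(1+|\kappa|)^2\|t_\kappa\|_\infty$. The number of partitions of a given size with at most $k$ parts also grows polynomially.

Fix $r$ large enough in (12). The sum of $t_\kappa$ over visible $\kappa$ then converges in $C^2$, and defines $t_\epsilon$ with the stated properties. ∎

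We now replace $\gamma$ by rotated copies of the $\tau_\epsilon$, converting half of the remaining mass at each stage. Let $L(f)$ be the least constant such that $|f(U\cdot P)-f(P)|\le L(f)\|U-I\|$ for all $U$ and $P$. Starting from $f_0=1$, we construct real functions $f_n$ and measures $\nu_n$ such that
$$\min f_n\ge4^{-n},\qquad L(f_n)\le2^n,\qquad\int f_n\,d\gamma=2^{-n},\qquad f_n\gamma\sim\nu_n+f_{n+1}\gamma.\tag{13}$$
Each $\nu_n$ will be a nonnegative combination of at most $C^{n+1}$ measures $U\tau_\epsilon$.

**A continuous mixture.** Suppose $f_n$ is given. Let $P_0$ project onto the first $k$ coordinates, and define a measure on $O(p)$ by
$$\omega(dU)=\tfrac12f_n(U\cdot P_0)\,dU.$$
Under $\tau_\epsilon$ we have $P=G\cdot P_0$, where $G$ is the orthogonal polar factor of
$$\begin{pmatrix}I&-\epsilon W'\\ \epsilon W&I\end{pmatrix}.$$
In particular, $\|G-I\|\le C\epsilon$.

Let $K$ be uniform on the stabilizer of $P_0$ and independent of $G$. The substitution $U\mapsto UKG^{-1}$ shows that the mixture $\int U\tau_\epsilon\,\omega(dU)$ has density
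$$\bar f(U\cdot P_0)=\tfrac12\mathrm E\left[f_n(UKG^{-1}\cdot P_0)\right]$$
with respect to $\gamma$. This formula gives $L(\bar f)\le L(f_n)/2$ and $\|\bar f-f_n/2\|_\infty\le C\epsilon L(f_n)$. Choose $\epsilon$ to be a small fixed multiple of $8^{-n}$, so that
$$\|\bar f-f_n/2\|_\infty\le4^{-n}/8.$$

**A finite mixture.** Partition $O(p)$ into cells $A_i$ of diameter at most $\delta$, and pick $U_i\in A_i$. Define
$$\nu_n=\sum_i\omega(A_i)\,U_i\tau_\epsilon,\qquad \eta=\sum_i\int_{A_i}(Ut_\epsilon-U_it_\epsilon)\,\omega(dU).$$
The visible spaces are rotation invariant, so Lemma 3 gives $U\tau_\epsilon\sim(Ut_\epsilon)\gamma$ for every $U$. It follows that $\bar f\gamma\sim\nu_n+\eta\gamma$. Lemma 3 also gives
$$\|\eta\|_\infty+L(\eta)\le C\delta\|t_\epsilon\|_{C^2}\le C\delta\epsilon^{-C}.$$
We can make this at most $4^{-n}/8$ with $\delta=C^{-(n+1)}$. After enlarging $C$, the number of cells needed is at most $C^{n+1}$.

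Set $f_{n+1}=f_n-\bar f+\eta$. Then $f_n\gamma\sim\nu_n+f_{n+1}\gamma$, and
$$f_{n+1}\ge\tfrac12f_n-\tfrac14\,4^{-n}\ge4^{-(n+1)},\qquad L(f_{n+1})\le\tfrac32\,2^n+\tfrac18\le2^{n+1}.$$
The measure $\nu_n$ has mass $2^{-(n+1)}$, so $f_{n+1}$ integrates to $2^{-(n+1)}$. This establishes (13).

**The limit.** We have $\gamma\sim\nu_0+\dots+\nu_{n-1}+f_n\gamma$, and the last term is a positive measure of mass $2^{-n}$. Functions in $H_\kappa$ are bounded. Hence $\mu=\sum_n\nu_n$ is a probability measure that satisfies (c) with $\nu=\gamma$, and Theorem 1 shows that it gives the same forecasts.

The measure $\mu$ has the form (3), with $J$ recording the stage and the cell. The entropy of $J$ is at most
$$\sum_{n\ge0}2^{-(n+1)}(n+1)\log(2C)<\infty.$$ ∎

### A.5 Proof of Theorem 3

Taking complements preserves the number of continuous parameters, so we may keep $k\le p/2$. A method with $d$ continuous parameters is concentrated on a set of Hausdorff dimension at most $d$.

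If $k\le2$, the only method equivalent to $\gamma$ is $\gamma$ itself. Therefore $d(k,p)=\dim\mathcal G=k(p-k)$. From now on let $k\ge3$.

**Lower bound.** Let $\mu\sim\gamma$ have $d$ continuous parameters. The orthonormal pairs in a given subspace form a manifold of dimension $2k-3$, which varies smoothly with the subspace. Under $\mu$, the pair $q$ is thus concentrated on a set of Hausdorff dimension at most $d+2k-3$.

By (d), $q$ is uniform on $\mathcal S_p$, which has dimension $2p-3$. Hence $d\ge2(p-k)$.

**Upper bound.** By Theorem 2, it suffices to check that the space (4) is rich and has dimension $2p-4$. A $(p-k)\times k$ matrix has $p-1$ diagonals, and exactly two of them have a single entry. The dimension is therefore $2(p-3)+2$.

Let $\Gamma\ne0$ be orthogonal to the space. On each diagonal, $\sum\Gamma_{ij}=\sum j\,\Gamma_{ij}=0$. A nonzero diagonal thus has at least three nonzero entries. Choose three of them on the nonzero diagonal with the largest value of $i-j$. Their rows and columns form a triangular submatrix with nonzero diagonal, so $\operatorname{rank}\Gamma\ge3$.

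**Equality.** Let $k=3$ and $p-3=4n$, and identify $\mathbb R^{p-3}$ with the space of $n$ quaternions. The matrices $(\mathbf iv,\mathbf jv,\mathbf kv)$ form a linear space of dimension $p-3$. Each has three orthogonal columns of length $\|v\|$, so every nonzero one has rank three. Their orthogonal complement is rich and has dimension $2(p-3)$. Theorem 2 now gives $d(3,p)\le2(p-3)$. ∎

### A.6 Proof of Proposition 1

**Method (6).** Since $Z_3'Z_3=0$, we have $Z_3'PZ_3=\frac12Z_3'(2P-I)Z_3$. This matrix has operator norm at most one, so (6) is a probability.

The function $\det(Z_3'PZ_3)^2$ is $\psi_{(2,2,2)}$. Its real part is a nonzero element of $H_{(2,2,2)}$, and is therefore orthogonal to every visible space, including the constants. The accepted draws have density $1+\operatorname{Re}\psi_{(2,2,2)}$ with respect to $\gamma$. This density is not constant and satisfies (c).

**Method (7).** Orthonormalize the columns of $R$ in order and give the third a random sign. Call the result $Q=(q_1,q_2,q_3)$, and put $c=q_1\times q_2$. The pair $q$ is uniform on $\mathcal S_7$. In the first branch, $q_3=\pm c$. In the second, $q_3$ is uniform on the unit sphere of the four-dimensional space orthogonal to $q_1$, $q_2$ and $c$.

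We first check that $Q$ is a uniform basis of its own span. The group $G_2\subset O(7)$ preserving $\varphi$ acts transitively on orthonormal pairs, and on orthonormal triples with $\varphi=0$ (Baez, 2002, Section 4.1). It follows that $\pm G_2$ acts transitively on the orthonormal triples with $\varphi^2=1$, and on those with $\varphi=0$. The two branches are the unique invariant distributions on these two sets.

Right multiplication by $O\in O(3)$ multiplies $\varphi$ by $\det O$, so it preserves both sets. It also commutes with $\pm G_2$, and hence preserves both distributions. So $Q$ is a uniform basis given $P$, as (d) requires.

Finally,
$$\mathrm E[q_3q_3'\mid q]=\tfrac15cc'+\tfrac45\cdot\tfrac14(I-qq'-cc')=\tfrac15(I-qq'),$$
which is also its value under $\gamma$. For fixed $q$, every minor of $P=qq'+q_3q_3'$ is an affine function of the rank-one matrix $q_3q_3'$. Statement (d) therefore holds, and the method is equivalent to $\gamma$. It differs from $\gamma$ because $\varphi^2\in\{0,1\}$ almost surely. ∎
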